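# Sharp Bounds on Bayes Errors for Regression with Square-Integrable Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Opper–Vivarelli bounds relate the training, generalization and entropic errors of Gaussian process regression to the eigenvalues of the covariance kernel. We remove the assumption that the prior is Gaussian. For Gaussian noise, any square-integrable prior, and non-adaptive but possibly dependent inputs whose marginals equal the test distribution, two inequalities tie the three errors to the learning curve of the white noise model. They imply the Gaussian bounds, and for log-concave priors they give the same eigenvalue lower bound up to a universal factor. They are also complete in an asymptotic sense: for any bounded limiting shape of the white noise curve, every triple of errors that they allow within the trivial range is a limit of problems with independent inputs.

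## 1 Introduction

Learning curves for Bayesian regression are best understood when the target is a Gaussian process. Suppose there are $n$ inputs, each distributed like the test input, and the noise is Gaussian with variance $\sigma^2$. Opper and Vivarelli [1] showed that the training error $\varepsilon_t$, the generalization error $\varepsilon_g$ and the entropic error $E$ then satisfy

$$\varepsilon_t\le\varepsilon_b\le\varepsilon_g,\qquad 2E\le\sum_k\ln(1+\tau\lambda_k),\qquad\text{where }\ \varepsilon_b=\sum_k\frac{\lambda_k}{1+\tau\lambda_k},\quad \tau=\frac n{\sigma^2}. \tag{1}$$

Here the $\lambda_k$ are the eigenvalues of the covariance kernel. Later work has added approximations and further bounds for Gaussian priors and linear predictors (see e.g. [2, 3, 4]). For other priors the lower bound in (1) can fail badly. If the target is a random constant $\pm1$, then $\varepsilon_g$ decays exponentially while $\varepsilon_b\sim\sigma^2/n$.

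The general tools available for such priors are of three kinds. The van Trees inequality [5] needs a prior with finite Fisher information, and its extension in [6] treats log-concave priors in finite dimensions. Information-theoretic bounds [7, 8] need separate estimates of mutual information and of small ball probabilities or entropies. Asymptotic equivalence with white noise [9, 10] needs smoothness and large $n$.

We start from the observation that $\varepsilon_b$ is the Bayes error of the white noise model with precision $\tau$. This error, written $m(\tau)$, is defined for every square-integrable prior. Keeping the assumptions on noise and inputs, we prove for all such priors that

$$\int_0^\infty\big(m(s)-\varepsilon_g\big)_+\,ds+\tau\varepsilon_t\ \le\ 2E\ \le\ \int_0^\tau m(s)\,ds. \tag{2}$$

One consequence is $\varepsilon_g\ge\frac12m(2\tau)$, and another is (1). Our main result is the combination of (2) with its converse: in the limit of rescaled curves, (2) and the trivial ranges of the errors describe exactly which triples $(\varepsilon_t,\varepsilon_g,E)$ can occur. The convexity lemma behind (2) is known. To our knowledge, the joint bound on the three errors and its converse are new.

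## 2 Regression with general priors

Let $p$ be a probability distribution on the input space, with $L^2(p)$ separable. The target $\theta$ is a jointly measurable random function, and our only assumption on its prior is

$$\mathbb E\int\theta(x)^2\,p(dx)<\infty .$$

The data are $y_i=\theta(x_i)+\sigma\xi_i$ for $i=1,\dots,n$, where the $\xi_i$ are independent standard Gaussian variables, independent of $\theta$. We write $x^n$ and $y^n$ for the inputs and outputs. We expand

$$\theta=\sum_{k\ge1}w_k\phi_k$$

in an orthonormal basis of $L^2(p)$. The coefficients may be dependent and need not have densities.

## 3 Prediction and Bayes errors

The prediction $\hat\theta$ is the posterior mean. For fixed inputs, its error at $x$ is $\varepsilon(x|x^n)=\mathbb E(\theta(x)-\hat\theta(x))^2$. The training and generalization errors are

$$\varepsilon_t(x^n)=\frac1n\sum_{i=1}^n\varepsilon(x_i|x^n),\qquad \varepsilon_g(x^n)=\int\varepsilon(x|x^n)\,p(dx)=\sum_k\mathbb E\operatorname{Var}(w_k|y^n).$$

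The entropic error $E(x^n)$ is the sum, over the examples, of the expected Kullback–Leibler divergence between the true and the predictive distribution of the next output. It equals the mutual information $I(\theta;y^n)$ [11].

## 4 The white noise curve

In the white noise model with precision $s\ge0$, one observes $Y_k=\sqrt s\,w_k+\xi_k'$ for all $k$, with independent standard Gaussian $\xi'_k$. Put

$$m(s)=\sum_k\mathbb E\operatorname{Var}(w_k|Y),\qquad F(s)=2I(\theta;Y).$$

Neither quantity depends on the basis. The curve $m$ is nonincreasing, and $m(0)$ is the total prior variance. The formula of Guo, Shamai and Verdú [12] gives

$$F(s)=\int_0^sm(u)\,du. \tag{3}$$

To obtain (3) in infinite dimensions, let $F_K$ and $m_K$ be the same quantities for $(w_1,\dots,w_K)$. Then $F_K\uparrow F$, and $m_K\to m$ by martingale convergence. Dominated convergence completes the argument.

We will also use

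$$R(\beta)=\sup_{s\ge0}\,[F(s)-s\beta]=\int_0^\infty(m(u)-\beta)_+\,du. \tag{4}$$

This function plays the part that the rate–distortion function plays in [8]. A related comparison between white noise errors and rate–distortion functions appears in [13].

For a Gaussian prior, $m(\tau)=\varepsilon_b$ and $F(\tau)=\sum_k\ln(1+\tau\lambda_k)$.

## 5 Bounds for a fixed set of inputs

The argument of [1] rests on Peierls' inequality. We replace it by the concavity of mutual information as a function of a precision matrix. The gradient of this function is due to Palomar and Verdú [14], and its concavity goes back to Lamarca [15] and Payaró and Palomar [16] (see also [17]). The appendix proves the form we need, which allows singular matrices and assumes only second moments.

**Lemma 1.** *Let $z$ be a square-integrable random vector and $\xi$ an independent standard Gaussian vector. For positive semidefinite $S$ put*

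$$\mathcal F(S)=2I(z;S^{1/2}z+\xi),\qquad G(S)=\mathbb E\operatorname{Cov}(z\,|\,S^{1/2}z+\xi).$$

*Then, for all positive semidefinite $S$ and $S'$,*

$$\mathcal F(S')\le\mathcal F(S)+\operatorname{Tr}\,[(S'-S)\,G(S)].$$

**Theorem 1.** *For every square-integrable prior and all fixed inputs with $\mathbb E\,\theta(x_i)^2<\infty$,*

$$F(s)-s\,\varepsilon_g(x^n)+\tau\,\varepsilon_t(x^n)\le2E(x^n)\qquad\text{for all }s\ge0. \tag{5}$$

*Proof.* Apply Lemma 1 to $z=(\theta(x_1),\dots,\theta(x_n),w_1,\dots,w_K)$ with the block matrices

$$S=\operatorname{diag}(\sigma^{-2}I_n,\,0),\qquad S'=\operatorname{diag}(0,\,sI_K).$$

The first describes the regression data, and the second a white noise observation of $K$ coefficients. Thus $\mathcal F(S)=2E(x^n)$ and $\mathcal F(S')=F_K(s)$. Moreover,

$$\operatorname{Tr}[S\,G(S)]=\tau\varepsilon_t(x^n),\qquad \operatorname{Tr}[S'G(S)]=s\sum_{k\le K}\mathbb E\operatorname{Var}(w_k|y^n)\le s\,\varepsilon_g(x^n).$$

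Let $K\to\infty$. ∎

## 6 Average case bounds

Now let the inputs be random, independent of the target and the noise, and each distributed according to $p$. They may depend on one another in any way. We write $\langle\cdot\rangle$ for the average over inputs, and $\varepsilon_t,\varepsilon_g,E$ for the averaged errors.

**Theorem 2.** *For such inputs and every square-integrable prior,*

$$R(\varepsilon_g)+\tau\varepsilon_t\ \le\ 2E\ \le\ F(\tau). \tag{6}$$

*Proof.* Theorem 1 applies to almost every $x^n$. Averaging (5) and taking the supremum over $s$ gives the first inequality.

For the second, let $E_K(x^n)$ be the entropic error for the truncated target $\theta_K=\sum_{k\le K}w_k\phi_k$. Take $z=(w_1,\dots,w_K)$ and

$$V_{kl}=\sigma^{-2}\sum_{i=1}^n\phi_k(x_i)\phi_l(x_i),\qquad k,l\le K.$$

The statistics $\sigma^{-2}\sum_iy_i\phi_k(x_i)$ are sufficient for $z$. Given $z$, they are Gaussian with mean $Vz$ and covariance $V$. Hence $2E_K(x^n)=\mathcal F(V)$. Orthonormality gives $\langle V\rangle=\tau I$, so Lemma 1 with $S=\tau I$ and $S'=V$ yields

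$$2\langle E_K\rangle\le F_K(\tau)\le F(\tau).$$

Each input has law $p$, so $\langle\mathbb E(\theta_K(x_i)-\theta(x_i))^2\rangle\to0$. Along a subsequence, this convergence holds for almost every fixed $x^n$. Mutual information is lower semicontinuous under weak convergence of joint laws, so $E(x^n)\le\liminf E_K(x^n)$ along that subsequence. Fatou's lemma finishes the proof. ∎

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$\varepsilon_g\ \ge\ \sup_{s>\tau}\frac1s\int_\tau^sm(u)\,du\ \ge\ \sup_{s>\tau}\Big(1-\frac\tau s\Big)m(s), \tag{7}$$

$$\varepsilon_t\le\varepsilon_g,\qquad \varepsilon_t\le\frac1\tau\int_0^\tau m(u)\,du. \tag{8}$$

*Moreover, for $0<h\le1$,*

$$m((1+h)\tau)-\frac{\varepsilon_g-\varepsilon_t}h\ \le\ \varepsilon_g\ \le\ m((1-h)\tau)+\frac{\varepsilon_g-\varepsilon_t}h. \tag{9}$$

*Proof.* By (3), (4) and (6),

$$s\,\varepsilon_g-\tau\varepsilon_t\ge\int_\tau^sm(u)\,du\qquad\text{for all }s\ge0 .$$

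Taking $s>\tau$ and using $\varepsilon_t\ge0$ gives (7). The choices $s=\tau$ and $s=0$ give (8), and $s=(1\pm h)\tau$ gives (9). The monotonicity of $m$ is used in (7) and (9). ∎

Inequality (9) is the general form of the sandwich in (1). Whatever the prior, a small gap between training and generalization error forces both to lie near the white noise curve.

## 7 Eigenvalue bounds

In this section the $\phi_k$ are eigenfunctions of the covariance kernel of the prior, and $\lambda_1\ge\lambda_2\ge\cdots$ are its nonzero eigenvalues. The inputs are as in Theorem 2.

We first recover (1) for a Gaussian prior. Its entropic part is the second inequality of (6). Let $\varepsilon_k$ be the averaged posterior variance of $w_k$. The explicit posterior covariance in [1] gives

$$\tau\varepsilon_t=\sum_k(1-\varepsilon_k/\lambda_k). \tag{10}$$

Revealing all coefficients except $w_k$ can only lower $\varepsilon_k$, and it leaves a problem with a single mode. In that problem, (10) and the inequality $\varepsilon_t\le\varepsilon_g$ from (8) show that the error is at least $\lambda_k/(1+\tau\lambda_k)$. Hence $\varepsilon_k\ge\lambda_k/(1+\tau\lambda_k)$. Summing gives $\varepsilon_g\ge\varepsilon_b$, and substituting into (10) gives $\varepsilon_t\le\varepsilon_b$.

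An eigenvalue bound survives whenever the prior has enough entropy.

**Corollary 2.** *Suppose that for some $\rho>0$ and every $K$ up to the rank of the kernel, the differential entropy of the first $K$ coefficients satisfies*

$$h(w_1,\dots,w_K)\ge\frac12\sum_{k\le K}\ln(2\pi e\rho\lambda_k). \tag{11}$$

*Then $\varepsilon_g\ge(\rho/e)\,\varepsilon_b$.*

*Proof.* Define $a_k$ by $2h(w_k|w_{<k})=\ln(2\pi e)+a_k$. Put $b_k=\ln(\rho\lambda_k)$ and $\psi(a)=\ln(1+se^a)$, which is convex and increasing. Conditioning reduces entropy, so $h(Y_k|Y_{<k})\ge h(Y_k|w_{<k})$. The scalar entropy power inequality, applied given $w_{<k}$, and Jensen's inequality then give

$$F(s)\ge\sum_{k\le K}\big[2h(Y_k|w_{<k})-\ln(2\pi e)\big]\ge\sum_{k\le K}\psi(a_k).$$

By (11), all partial sums of $a_k-b_k$ are nonnegative. The numbers $\psi'(b_k)$ are nonnegative and nonincreasing, so summation by parts gives

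$$\sum_{k\le K}[\psi(a_k)-\psi(b_k)]\ge\sum_{k\le K}\psi'(b_k)(a_k-b_k)\ge0 .$$

Thus $F(s)\ge\sum_k\ln(1+\rho s\lambda_k)$. Also $F(\tau)\le\sum_k\ln(1+\tau\lambda_k)$, because Gaussians maximize entropy at a given covariance. With $s=e\tau/\rho$, inequality (6) yields

$$s\,\varepsilon_g\ge F(s)-F(\tau)\ge\sum_k\ln\frac{1+e\tau\lambda_k}{1+\tau\lambda_k}\ge\sum_k\frac{\tau\lambda_k}{1+\tau\lambda_k}=\tau\varepsilon_b .$$

The last inequality is the concavity of the logarithm. ∎

Call the prior log-concave if every vector $(w_1,\dots,w_K)$ has a log-concave law. Examples are series with Laplace coefficients and uniform distributions on convex bodies. Klartag and Lehec [18, eq. (6)] proved that every log-concave density on $\mathbb R^K$ satisfies

$$h\ge\tfrac12\ln\det\operatorname{Cov}-K\ln C$$

with a universal constant $C$. Hence (11) holds with a universal $\rho$, and $\varepsilon_g\ge c_0\,\varepsilon_b$ for all log-concave priors, with a universal $c_0>0$. The recent preprint [19] states this entropy bound with $C=1/e$. That value gives $\rho=e/2\pi$ and $c_0=1/2\pi$.

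## 8 Tightness of the bounds

By a *problem* we mean a choice of input space, prior, noise level, sample size and input law as in Theorem 2. Let $\mu:[0,\infty)\to[0,\infty)$ be nonincreasing, with $\mu(0+)=\mu(0)>0$. Define $F_\mu$ and $R_\mu$ by (3) and (4), with $\mu$ in place of $m$.

We call $(\alpha,\beta,\gamma)$ *attainable for $\mu$* if there is a sequence of problems along which

- $m(\tau u)\to\mu(u)$ at $u=0$ and at every continuity point of $\mu$, and
- $(\varepsilon_t,\ \varepsilon_g,\ 2E/\tau)\to(\alpha,\beta,\gamma)$.

**Theorem 3.** *A triple $(\alpha,\beta,\gamma)$ is attainable for $\mu$ if and only if*

$$\alpha\ge0,\qquad0\le\beta\le\mu(0),\qquad R_\mu(\beta)+\alpha\le\gamma\le F_\mu(1). \tag{12}$$

*The sequence can always be chosen with finite input spaces and independent inputs.*

In particular, the first bound in (7), the second bound in (8) and the entropic bound are each attained for every $\mu$. For $\mu(u)=1\{u<T\}$ with $T>1$, the smallest attainable $\beta$ is $1-1/T$. So the factor $1-\tau/s$ in (7) cannot be increased. Letting $T\downarrow1$ shows that no bound $\varepsilon_g\ge\text{const}\cdot m(\tau)$ with a positive constant holds for all priors.

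The construction combines three ideas from communication theory: orthogonal signals, flash signalling [20], and random coding. The last enters through the following standard fact (compare [21]), proved in the appendix.

**Lemma 2.** *Consider a state $Q$ and a symbol $Z$, both taking finitely many values, and an output $y$ whose law depends on $(Z,Q)$. Put $I_1=I(Z;y|Q)$. Draw independent states $Q_1,\dots,Q_n$. Given these, draw independent symbols $Z_{v,l}$ from the law of $Z$ given $Q_l$, for $v\le M$ and $l\le n$. Let $W$ be independent and uniform on $\{1,\dots,M\}$, and generate the outputs $y_l$ independently from $(Z_{W,l},Q_l)$. Let $D$ consist of all states, symbols and outputs, and let $\Pi$ be the posterior of $W$ given $D$.*

*If $n^{-1}\ln M\to r$, then $n^{-1}I(W;D)\to\min(r,I_1)$. Moreover, $\mathbb E\,\Pi(W)$ tends to $1$ if $r<I_1$, and to $0$ if $r>I_1$.*

*Proof of Theorem 3.* For necessity, dominated convergence gives $F(\tau u)/\tau\to F_\mu(u)$. Now pass to the limit in (6), written for each fixed $s=\tau u$, and in $\varepsilon_g\le m(0)$.

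For sufficiency, a diagonal argument shows that it is enough to approximate $\mu$ and the triple arbitrarily well.

**Step 1: reduction to step functions.** The set (12) is convex and contains $(0,\mu(0),0)$. Moving slightly towards this point, we may assume $\beta>0$ and $\gamma<F_\mu(1)$. We then approximate $\mu$ from below by a step function, and lower $\beta$ to the new $\mu(0)$ if necessary. This does not increase $R_\mu(\beta)$, so (12) is preserved for a close enough approximation. After splitting one step, we have

$$\mu(u)=\sum_{j=1}^Lc_j1\{u<T_j\},\qquad0<T_1\le\dots\le T_L,\qquad\beta=\sum_{j>J}c_j ,$$

with $c_j>0$ and $0\le J<L$. Put

$$c=\sum_jc_j,\qquad R_0=R_\mu(\beta)=\sum_{i\le J}c_iT_i .$$

For $i\le J<j$, define

$$d_i=c_i(T_i-1)_+,\qquad d=\sum_{i\le J}d_i,\qquad B=\sum_{j>J}c_j\min(T_j,1),\qquad\omega_j=\frac{c_j\min(T_j,1)}B .$$

Then $F_\mu(1)=R_0-d+B$, and the last condition of (12) becomes

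$$\alpha\le\gamma-R_0\le B-d. \tag{13}$$

**Step 2: two kinds of signal.** Let $Z=A\zeta a$. Here $\zeta$ is a fair sign, $a$ is an independent bit with $P(a=1)=\delta$, and $A^2\delta=c$. Put $y=Z+\sigma\xi$. All limits in this step are for $\sigma\to\infty$.

A *quiet* signal has $\delta=1$. Then $\mathbb E\operatorname{Var}(Z|y)\to c$, and (3) gives $2\sigma^2I(Z;y)\to c$.

A *loud* signal of efficiency $\kappa\in(0,1)$ has $\delta$ equal to the small root of $\delta\ln(1/\delta)=\kappa c/2\sigma^2$. Then $\delta\to0$ and $A^2/2\sigma^2=\kappa^{-1}\ln(1/\delta)$. Consider the estimate

$$\hat Z=A\operatorname{sgn}(y)\,1\{|y|>\kappa^{1/4}A\}.$$

Given $a=1$, its error probability tends to zero. Given $a=0$, it is at most $2\delta^{1/\sqrt\kappa}$. Hence $P(\hat Z\ne Z)=o(\delta)$ and $\mathbb E(\hat Z-Z)^2\to0$.

Fano's inequality gives $H(a\mid|y|)=o(\delta\ln(1/\delta))$. We also have $H(a)\sim\delta\ln(1/\delta)$ and $H(Z|a)=\delta\ln2$. Therefore

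$$2\sigma^2I(a;|y|)\to\kappa c,\qquad2\sigma^2I(Z;y)\to\kappa c,\qquad2\sigma^2I(Z;y|a)\to0. \tag{14}$$

**Step 3: the prior and the inputs.** Fix a small $\eta>0$. Put $T_j'=(1-\eta)T_j$ for $j\le J$, and $T_j'=(1+\eta)T_j$ for $j>J$. The target will be a function of independent messages $W_1,\dots,W_L$, where $W_j$ is uniform on

$$M_j=\lceil\exp(\tau c_jT_j'/2)\rceil$$

values.

The input space is divided into regions. Each has an owner, an addressee, an energy and a signal type, as listed below for all $i\le J<j$. Regions of zero energy are omitted.

| Owner | Addressee | Energy | Signal |
|---|---|---|---|
| $i$ | $i$ | $c_i$ | loud, efficiency $1-\eta/2$ |
| $j$ | $i$ | $d_i\omega_j$ | loud, efficiency $1-\eta/2$ |
| $j$ | $j$ | $\alpha\omega_j$ | quiet |
| $j$ | $j$ | $f_j=c_j-(d+\alpha)\omega_j$ | loud, efficiency $\kappa_j$ |

By (13) and $B\omega_j\le c_j$, we have $0\le(\gamma-R_0-\alpha)\omega_j\le f_j$. We can therefore choose $\kappa_j\in(0,1)$ so that $g_j=\alpha\omega_j+\kappa_jf_j$ satisfies

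$$|g_j-(\gamma-R_0)\omega_j|\le\eta B\omega_j/2. \tag{15}$$

Since $\gamma-R_0\le B$ and $B\omega_j\le c_jT_j$, this implies $g_j<c_jT_j'$.

The regions owned by any index $j$ have total energy $c_j$. An input selects a region with probability equal to its energy divided by $c$. If that region has owner $j$ and addressee $i$, the input also carries independent fair signs $\zeta_{v,v'}$ and independent bits $a_{v'}$, for $v\le M_j$ and $v'\le M_i$. The target there is

$$\theta(x)=A\,\zeta_{W_j,W_i}\,a_{W_i},$$

where $A$ and the probability $\delta$ of the bits belong to the signal type of the region. This defines $p$ on a finite set, and we draw the $n$ inputs independently from it.

In the next two steps, $\eta$ is fixed, $\sigma$ is fixed and large, and $n\to\infty$.

**Step 4: the white noise curve.** Let $\theta^{(j)}$ be the restriction of $\theta$ to the regions owned by $j$. It depends only on $W_{\le j}$ and has squared norm $c_j$. For fixed $W_{<j}$, its $M_j$ possible values are orthogonal, because they use different signs.

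Revealing $W_{\le l}$ gives

$$F(\tau u)\le2\sum_{j\le l}\ln M_j+\tau u\sum_{j>l}c_j$$

for every $l$. Conversely, $F=\sum_j2I(W_j;Y|W_{<j})$, and the $j$th term is at least twice the information carried by $M_j$ orthogonal signals of squared norm $\tau uc_j$ in unit noise.

If $u>T_j'$, the largest coordinate identifies such a signal with probability tending to one. This is because the largest of $M_j$ standard Gaussians is at most $\sqrt{2\ln M_j}$ with probability tending to one. By Fano's inequality, twice the information is then $\tau c_jT_j'+o(\tau)$. The information is concave in $u$ and vanishes at zero, so for all $u$ twice its value is at least $\tau c_j\min(u,T_j')-o(\tau)$.

The two bounds together give

$$F(\tau u)/\tau\to\sum_jc_j\min(u,T_j').$$

Since $m$ is monotone, $m(\tau u)\to\sum_jc_j1\{u<T_j'\}$ away from the jumps. The convergence also holds at $u=0$, because $m(0)\le c$.

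**Step 5: the regression errors.** Fix $i\le J$, and keep only $|y|$ from the examples in regions addressed to $i$. The law of $|y|$ depends only on the region and the bit $a_{W_i}$. This is the setting of Lemma 2, with the region as state and the bits as symbols. By (14), as $\sigma\to\infty$,

$$2\sigma^2I_1\to(1-\eta/2)(c_i+d_i)>c_iT_i'.$$

Here we used $c_i+d_i\ge c_iT_i$. For large $\sigma$, the messages $W_{\le J}$ can thus be recovered with probability tending to one. The target is bounded uniformly in $n$, so revealing these messages changes $\varepsilon_t$ and $\varepsilon_g$ by $o(1)$. By Fano's inequality, they contribute $(1-\eta)R_0+o(1)$ to $2E/\tau$.

Given $W_{\le J}$ and the data, the remaining messages are independent, and $W_j$ is observed only in the regions it owns. Apply Lemma 2 again. The symbol is now the value that $\theta(x)$ would take under each possible message. The state is the region, together with the known bit $a_{W_i}$ when the addressee is $i\le J$. By Step 2, the information per example, $I_j$, satisfies

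$$2\sigma^2I_j\to g_j<c_jT_j'\qquad(\sigma\to\infty).$$

For large $\sigma$, the posterior $\Pi_j$ of $W_j$ therefore satisfies $\mathbb E\sum_v\Pi_j(v)^2=\mathbb E\,\Pi_j(W_j)\to0$, and

$$\frac{2E}\tau\to(1-\eta)R_0+\sum_{j>J}2\sigma^2I_j. \tag{16}$$

The orthogonality in Step 4 gives

$$\varepsilon_g=\sum_{j>J}c_j\Big(1-\mathbb E\sum_v\Pi_j(v)^2\Big)+o(1)\to\beta .$$

It remains to find the training error, for which it suffices to consider the first example. In a loud region, the error at $x_1$ is at most $\mathbb E(\hat Z-Z)^2$.

In the quiet region of $j$, let $\Pi_j^-$ be the posterior given $W_{\le J}$ and the other $n-1$ examples. Before $y_1$ is seen, the sign of $\theta(x_1)$ has conditional mean $\sum_v\Pi_j^-(v)\zeta_{v,v}$. The signs carried by $x_1$ are independent of $\Pi_j^-$. So this conditional mean has second moment $\mathbb E\sum_v\Pi_j^-(v)^2$, which tends to zero by Lemma 2. The error at $x_1$ therefore tends to $\mathbb E\operatorname{Var}(Z|y)$ for a quiet signal.

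The quiet regions have total probability $\alpha/c$. By Step 2, $\limsup_n|\varepsilon_t-\alpha|\to0$ as $\sigma\to\infty$.

Finally, let $\sigma\to\infty$ and then $\eta\to0$. By (15), the limit in (16) tends to $\gamma$, and the curve of Step 4 tends to $\mu$. ∎

## 9 Discussion

Theorem 3 explains why (1) must change form for general priors. In the extremal problems, a component of the target that cannot itself be learnt is concentrated on rare spikes, whose positions reveal another component. Individual examples detect these spikes. The white noise model gains nothing from them at leading order, because their signs cancel in linear averages. The first inequality in (7) measures exactly how much regression can gain in this way.

For Gaussian priors we recover the bound $\varepsilon_b$ and do not raise it. The converse concerns limits of rescaled curves, one sample size at a time, and its problems have a small signal-to-noise ratio per example. It does not exclude better bounds that use more about the prior than its white noise curve, such as a bound on the amplitude of the target. All our results assume Gaussian noise and inputs chosen without looking at the outputs.

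## 10 Appendix: Proofs of the lemmas

**Proof of Lemma 1.** First let $z$ be bounded, with law $\pi$, and let $S$ and $S'$ be positive definite. Put $H=S'-S$ and $S_a=S+aH$ for $0\le a\le1$. The observation with precision $S_a$ is equivalent to $Y=S_az+S_a^{1/2}\xi$. Its density with respect to $N(0,S_a)$ is

$$\mathcal Z(y,a)=\int e^{\,y\cdot v-v^TS_av/2}\,\pi(dv).$$

Thus

$$\mathcal F(S_a)=\mathbb E\,z^TS_az-2\,\mathbb E\ln\mathcal Z(Y,a).$$

The posterior mean is $\hat z=\nabla\ln\mathcal Z$, and the posterior covariance is $\Phi=\nabla\hat z$.

Let $\mathcal L=\partial_a+\frac12\sum_{kl}H_{kl}\partial_k\partial_l$. Differentiating the mean of a function under $N(0,S_a)$ with respect to $a$ amounts to applying $\mathcal L$ to it. Also $\mathcal L\mathcal Z=0$. Hence

$$\frac d{da}\,\mathbb E\,g(Y,a)=\mathbb E\,\tilde{\mathcal L}g,\qquad\tilde{\mathcal L}g=\frac{\mathcal L(\mathcal Zg)}{\mathcal Z}=\mathcal Lg+\hat z^TH\nabla g .$$

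The differentiations below are justified because $z$ is bounded, so all the functions involved grow at most exponentially in $y$.

We have $\tilde{\mathcal L}\ln\mathcal Z=\frac12\hat z^TH\hat z$ and $\tilde{\mathcal L}\hat z=\mathcal L(\nabla\mathcal Z)/\mathcal Z=0$. The product rule then gives $\tilde{\mathcal L}(\hat z^TH\hat z)=\operatorname{Tr}(H\Phi H\Phi)$. Therefore

$$\frac d{da}\mathcal F(S_a)=\mathbb E\,z^THz-\mathbb E\,\hat z^TH\hat z=\operatorname{Tr}[HG(S_a)],$$

$$\frac{d^2}{da^2}\mathcal F(S_a)=-\mathbb E\operatorname{Tr}\big[(\Phi^{1/2}H\Phi^{1/2})^2\big]\le0 .$$

A concave function lies below its tangent, which proves the claim in this case. The expressions for $\mathcal F$ and for $G=\mathbb E\Phi$ remain valid for singular matrices and are continuous by dominated convergence. So the claim extends to those matrices.

For square-integrable $z$, condition on $\Omega=\{|z|\le r\}$, and write $\mathcal F_r$ and $G_r$ for the resulting functions. The chain rule gives

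$$0\le\mathcal F(S)-P(\Omega)\mathcal F_r(S)\le2H(1_\Omega)+\mathbb E[z^TSz\,1_{\Omega^c}].$$

For a unit vector $v$,

$$0\le v^TG(S)v-P(\Omega)\,v^TG_r(S)v\le4\,\mathbb E[|z|^21_{\Omega^c}].$$

The lower bound here follows by revealing $1_\Omega$. The upper bound follows by using the posterior mean of the conditioned prior, whose norm is at most $r$. Hence $\mathcal F_r\to\mathcal F$ and $G_r\to G$ as $r\to\infty$, and the inequality passes to the limit. ∎

**Proof of Lemma 2.** Let $f$ denote the conditional densities of the output, and put

$$\Lambda_v=\prod_{l=1}^n\frac{f(y_l|Z_{v,l},Q_l)}{f(y_l|Q_l)},\qquad\bar\Lambda=\frac1M\sum_v\Lambda_v .$$

Then $\Pi(W)=\Lambda_W/(M\bar\Lambda)$, and $n^{-1}\ln\Lambda_W\to I_1$ in $L^1$ by the law of large numbers.

Given the states, the outputs, $W$ and the symbols of $W$, each $\Lambda_v$ with $v\ne W$ has mean one. If $r<I_1$, Markov's inequality therefore gives $\sum_{v\ne W}\Lambda_v/\Lambda_W\to0$ in probability. Hence $\mathbb E\,\Pi(W)\to1$.

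The variable $\bar\Lambda$ is the density of the law of $D$ relative to the law under which outputs and symbols are independent given the states. Thus $\mathbb E\,\bar\Lambda^{-1}\le1$ and $\mathbb E\ln\bar\Lambda\ge0$. If $r>I_1$, Markov's inequality for $\bar\Lambda^{-1}$ gives $\Pi(W)\to0$ in probability, and hence in mean.

Finally,

$$I(W;D)=\mathbb E\ln\Lambda_W-\mathbb E\ln\bar\Lambda,$$

and Jensen's inequality gives $\mathbb E\ln\bar\Lambda\le\mathbb E\ln(1+\Lambda_W/M)$. It follows that

$$\mathbb E\min(\ln\Lambda_W,\ln M)-\ln2\ \le\ I(W;D)\ \le\ \min(nI_1,\ln M).$$

Dividing by $n$ completes the proof. ∎

## References

[1] M. Opper and F. Vivarelli, General bounds on Bayes errors for regression with Gaussian processes, *Advances in Neural Information Processing Systems 11*, 302–308 (1999).

[2] P. Sollich and A. Halees, Learning curves for Gaussian process regression: approximations and bounds, *Neural Computation* 14 (2002).

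[3] J. Mourtada and L. Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564 (2022).

[4] D. Janz, A. Akhavan and A. B. Tsybakov, Maximum effective dimension and information gain, arXiv:2608.24450 (2026).

[5] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1, 59–79 (1995).

[6] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade, A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors, arXiv:1902.08582 (2019).

[7] X. Chen, A. Guntuboyina and Y. Zhang, On Bayes risk lower bounds, arXiv:1410.0503 (2014).

[8] A. Xu and M. Raginsky, Information-theoretic lower bounds on Bayes risk in decentralized estimation, arXiv:1607.00550 (2016).

[9] L. D. Brown, T. T. Cai, M. G. Low and C.-H. Zhang, Asymptotic equivalence theory for nonparametric regression with random design, *Annals of Statistics* 30 (2002).

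[10] M. Reiß, Asymptotic equivalence for nonparametric regression with multivariate and random design, *Annals of Statistics* 36 (2008).

[11] D. Haussler and M. Opper, Mutual information, metric entropy and cumulative relative entropy risk, *Annals of Statistics* 25, 2451 (1997).

[12] D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory* 51, 1261–1282 (2005).

[13] I. Zadik, A Bayesian proof and interpretation of Talagrand's majorizing measure theorem, arXiv:2605.30321 (2026).

[14] D. P. Palomar and S. Verdú, Gradient of mutual information in linear vector Gaussian channels, *IEEE Trans. Inform. Theory* 52 (2006).

[15] M. Lamarca, Linear precoding for mutual information maximization in MIMO systems, *Int. Symp. on Wireless Communication Systems* (2009).

[16] M. Payaró and D. P. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, *IEEE Trans. Inform. Theory* 55 (2009).

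[17] G. Reeves, H. D. Pfister and A. Dytso, Mutual information as a function of matrix SNR for linear Gaussian channels, *IEEE Int. Symp. on Information Theory* (2018).

[18] B. Klartag and J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, arXiv:2412.15044 (2024).

[19] OpenAI, A sharp entropy bound and the simplex inequality for isotropic constants, preprint, github.com/openai/math (2026).

[20] S. Verdú, Spectral efficiency in the wideband regime, *IEEE Trans. Inform. Theory* 48 (2002).

[21] T. S. Han and S. Verdú, Approximation theory of output statistics, *IEEE Trans. Inform. Theory* 39 (1993).
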